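\documentclass[10pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Follow}{\mathrm{Follow}}

\title{Bipartite Matching over Time: Beyond the Ratio $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bipartite matching over time, unit jobs arrive online and are at once assigned to a feasible time slot or rejected. Accepted jobs may be moved when another job arrives, but only as long as their slots lie in the future. Abels, Anapolska and B\"using showed that a constant number of reassignments per arrival gives the competitive ratio $\frac23$. When the feasible sets are intervals, they also obtained a maximum matching with $\Theta(n^2)$ reassignments for $n$ jobs.

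For intervals, we determine the trade-off between the two objectives up to polylogarithmic factors in $1/\eps$. We give a deterministic $(1-\eps)$-competitive algorithm that makes $O(\eps^{-1}\log^3(1/\eps))$ reassignments per arrival in the worst case. For small $\eps$, we show that every $(1-\eps)$-competitive algorithm, even a randomized one, needs $\Omega(\min\{1/\eps,n\})$ reassignments per job on average.

For arbitrary feasible sets, $\frac23$ is the best deterministic ratio. We give a randomized algorithm with ratio $\frac{12}{17}-\eps$ against an oblivious adversary, where $\frac{12}{17}>0.705$. The number of reassignments is not restricted in this result.
\end{abstract}

\section{Introduction}

A clinic that books appointments has to answer each request before it sees the next one. It can make room for an urgent case by moving other patients, but every move is a burden on someone, and an appointment that has taken place cannot be moved at all. A poor order of appointments can therefore become permanent before the clinic learns that it was poor. We ask how many moves are needed to serve almost as many patients as could be served in hindsight.

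Abels, Anapolska and B\"using~\cite{AAB} formalized this setting as \emph{Bipartite Matching over Time} (BMT). They call it \emph{interval-constrained} (ICBMT) if the feasible slots of each job are consecutive. Their main result is that FirstFit, which reassigns along shortest augmenting paths, is exactly $\frac23$-competitive in both versions. So is $k$-FirstFit, which makes at most $k$ reassignments per arrival, for every $k\ge1$. In particular, a larger budget does not improve its guarantee. For ICBMT, their earliest-deadline-first algorithm (EDF) finds a maximum matching, but may move every job at every arrival. For BMT, they prove that no deterministic algorithm beats $\frac23$.

We improve on the ratio $\frac23$ in both versions. With intervals, a budget of $k$ reassignments per arrival reduces the loss to nearly $1/k$. Without intervals, randomization gives a better ratio.

\subsection{Related work}

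The closest work is~\cite{AAB}. We know of no earlier algorithm that beats $\frac23$ for ICBMT with a linear number of reassignments, or for BMT with any number of reassignments. Riedel~\cite{Riedel} studied online request server matching, which is BMT without the obligation to accept or reject on arrival, and proved that its optimal deterministic ratio is also $\frac23$.

Without reassignments, the optimal randomized ratio for online bipartite matching is $1-\frac1e$~\cite{KVV}. Feng, Tang, Wang and Wu~\cite{FTWW} recently showed that intervals do not improve it. If reassignments are allowed and slots never become fixed, a maximum matching can be maintained with $O(n\log^2n)$ reassignments~\cite{BHR}, and the optimal deterministic ratio with $k$ reassignments per arrival is $1-\Theta(1/k)$~\cite{Shin}. Both results use shortest augmenting paths, as FirstFit does.

Bender et al.~\cite{Bender} maintain a schedule of unit jobs with windows under insertions and deletions. They use $O(\log^*n)$ reassignments per request, provided that the instance is underloaded by a large constant factor. Lim, Gilbert and Lim~\cite{Lim} study reallocation at loads close to capacity. In the model of~\cite{Bender} the schedule is never executed, so any feasible placement is acceptable. In ICBMT the order of the jobs must also be nearly right at all times, and this causes our lower bound.

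We use several known ideas. Aligning windows at powers of two and exploiting spare capacity both appear in~\cite{Bender}. Our merging of deadlines adapts the compression rule of the q-digest of Shrivastava et al.~\cite{qdigest}. The tail bound in Section~\ref{sec:limit} is an inequality of John--Nirenberg type~\cite{JN}. The randomized algorithm uses water-filling in the spirit of Kalyanasundaram and Pruhs~\cite{KP}. It also uses the observation of Konrad, Magniez and Mathieu~\cite{KMM} that greedy matching loses little on a sparse random sample of one side of a graph. We prove the versions that we need.

\subsection{Our contribution}

Section~\ref{sec:cedf} presents Compressed EDF (C-EDF), a deterministic $(1-\eps)$-competitive algorithm for ICBMT. It makes $O(\eps^{-1}\log^3\frac1\eps)$ reassignments per arrival and $O(n\eps^{-1}\log^2\frac1\eps)$ in total (Theorem~\ref{thm:main}). The algorithm follows the EDF order, but merges deadlines whenever few jobs depend on the distinction.

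Section~\ref{sec:lower} shows that, for $\eps\le\frac1{512}$, the ratio $1-\eps$ requires $\Omega(n\min\{1/\eps,n\})$ reassignments (Theorem~\ref{thm:lower}). Thus the best ratio with $k\ge2$ reassignments per arrival lies between
\[
1-O\Big(\frac{\log^3k}{k}\Big)\qquad\text{and}\qquad 1-\Omega\Big(\frac1k\Big).
\]
It also follows that every exact algorithm shares the quadratic cost of EDF. The lower bound uses the fact that, as in~\cite{AAB}, the assignment changes only at arrivals.

Section~\ref{sec:bmt} gives a randomized $(\frac{12}{17}-\eps)$-competitive algorithm for BMT (Theorem~\ref{thm:bmt}). We prove no nontrivial bound on its reassignments, and we do not claim that its ratio is optimal. Table~\ref{tab} compares the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|c|c}
feasible sets & algorithm & competitive ratio & reassignments per arrival\\\hline
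intervals & $k$-FirstFit~\cite{AAB} & $2/3$ & $\le k$\\
 & EDF~\cite{AAB} & $1$ & $\Theta(n)$\\
 & C-EDF & $1-O(\log^3k/k)$ & $\le k$\\
 & any, also randomized & $\le1-1/(2048k)$ & $\le k$ on average\\\hline
arbitrary & $k$-FirstFit~\cite{AAB} & $2/3$ & $\le k$\\
 & Theorem~\ref{thm:bmt}, randomized & $12/17-\eps$ & unrestricted
\end{tabular}
\caption{Earlier and new bounds for $n$ jobs and $k\ge2$.}\label{tab}
\end{table}

\subsection{Problem definition and preliminaries}

Slots are positive integers. An interval is a set of consecutive slots, and its length $|I|$ is its cardinality. Jobs $j=1,\dots,n$ are revealed one at a time, and $n$ is unknown. Job $j$ has an integer arrival time $a_j\ge0$, non-decreasing in $j$, and a finite set $S_j$ of feasible slots, all later than $a_j$. In ICBMT, $S_j$ is a \emph{window} $[r_j,d_j]$ with release time $r_j$, deadline $d_j$ and length $w_j=d_j-r_j+1$.

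When $j$ arrives, the slots $t\le a_j$ and the jobs in them are \emph{fixed}. The algorithm accepts or rejects $j$ for good, and may reassign jobs that are not fixed to slots that are not fixed. Afterwards, every accepted job $i$ must have its own slot $\alpha(i)\in S_i$. The assignment does not change between arrivals.

Let $\OPT$ be the size of a maximum matching between jobs and feasible slots. An algorithm is \emph{$c$-competitive} if, on every instance, it accepts at least $c\cdot\OPT$ jobs in expectation. The instance does not depend on the random choices of the algorithm. For a positive integer $x$, let $\lambda(x)$ be the largest power of two that divides $x$.

\section{Merging deadlines: Compressed EDF}\label{sec:cedf}

To insert a job into a schedule sorted by deadlines, it suffices to move at most one job per distinct deadline. C-EDF therefore tries to keep few distinct deadlines in use. Its parameters are
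\[
\eps=2^{-H}\ \text{ for an integer }H\ge4,\qquad \eta=\frac{\eps}{8H+24},
\]
and a limit $K$ that we choose in Section~\ref{sec:limit}. All constants in $O(\cdot)$ are absolute.

Each accepted job $j$ carries a \emph{label} $e_j$, which serves as its current deadline. Let $D(t)$ be the label of the job in slot $t$, with $D(t)=\infty$ if $t$ is free.

\begin{definition}
An \emph{$e$-run} is a maximal interval on which $D\le e$. A \emph{block} is a pair $(R,e)$, where $R$ is an $e$-run containing a job with label $e$. Such a job is an \emph{owner} of the block. A job $j$ assigned to $R$ is a \emph{witness} of the block if
\[
w_j\ge\eta|R|\qquad\text{and}\qquad |d_j-e|\le2\lambda(e).
\]
The block is \emph{sparse} if it has fewer than $\eta|R|$ witnesses.
\end{definition}

An arriving job $j$ passes through four steps.
\begin{enumerate}
\item \emph{Trim.} If $\eps w_j\ge1$, let $g$ be the largest power of two with $g\le\eps w_j$. Round $r_j$ up to an odd multiple of $g$, and round $d_j$ down to a multiple of $g$. Everywhere else in this section, $r_j$, $d_j$ and $w_j$ refer to the trimmed window.
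\item \emph{Admit.} Let $N(I)$ be the number of admitted jobs whose windows lie in $I$. Admit $j$ if this preserves
\begin{equation}\label{eq:slack}
N(I)\le\lceil(1-\eps)|I|\rceil\qquad\text{for every interval }I.
\end{equation}
Otherwise reject $j$ and stop.
\item \emph{Insert.} Let $t_1$ be the first slot $t\ge r_j$ with $D(t)>d_j$. While $t_i$ is occupied, let $t_{i+1}$ be the first slot $t>t_i$ with $D(t)>D(t_i)$. This sequence ends at a free slot $t_{q+1}$. If $q>K$, reject $j$ and stop; it still counts as admitted. Otherwise move the job in $t_i$ to $t_{i+1}$ for all $i\le q$, and assign $j$ to $t_1$ with label $e_j=d_j$.
\item \emph{Compress.} While there is a sparse block $(R,e)$, give the label $e-\lambda(e)$ to every job in $R$ whose label is larger than that.
\end{enumerate}

Step~3 changes only slots $t\ge r_j>a_j$, and Step~4 moves no job. So the algorithm respects the fixed slots, and arrival times play no further role in this section.

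\subsection{Admission and feasibility under C-EDF}

Trimming removes less than a $3\eps$-fraction of a window, so at least half of it remains. Hence every job satisfies
\begin{equation}\label{eq:trim}
\lambda(d_j)>\eps w_j/2,\qquad\text{and}\qquad \eps w_j/2<\lambda(r_j)\le2\eps w_j\ \text{ if }w_j\ge1/\eps.
\end{equation}

\begin{lemma}\label{lem:admit}
At least $(1-8\eps)\OPT$ jobs are admitted, where $\OPT$ refers to the original windows.
\end{lemma}
\begin{proof}
Call an interval \emph{full} if \eqref{eq:slack} holds with equality at the end. The window of every job rejected in Step~2 lies in a full interval. Split the union of the full intervals into maximal intervals $Z$. Cover one such $Z$ by a minimal family of full intervals $I_1,I_2,\dots$, ordered from left to right. By minimality, only consecutive members intersect. Therefore
\[
N(Z)\ge\sum_iN(I_i)-\sum_iN(I_i\cap I_{i+1})
\ge(1-\eps)\sum_i|I_i|-\sum_i|I_i\cap I_{i+1}|
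=|Z|-\eps\sum_i|I_i|\ge(1-2\eps)|Z|.
\]
If a trimmed window lies in $Z$, the original window has length at most $2|Z|$. It extends at most $4\eps|Z|$ slots to the left of $Z$ and at most $2\eps|Z|$ slots to the right. An optimal matching thus contains at most $(1+6\eps)|Z|\le\frac{1+6\eps}{1-2\eps}N(Z)$ such jobs. Every job whose trimmed window lies in no $Z$ is admitted. Since $\frac{1-2\eps}{1+6\eps}\ge1-8\eps$, the claim follows.
\end{proof}

Step~3 never checks deadlines, so we have to prove that they are met. Call the compression of a block $(R,e)$ with $R=[a,b]$ \emph{safe} if
\begin{equation}\label{eq:safe}
e-2\lambda(e)>b+\eta|R|.
\end{equation}
As long as all compressions are safe, labels are positive and every accepted job $j$ satisfies
\begin{align}
&D(t)\le e_j\quad\text{for all }t\in[r_j,\alpha(j)],\label{eq:order}\\
&e_j\le d_j<e_j+\lambda(e_j)\quad\text{and}\quad\lambda(e_j)\ge\lambda(d_j).\label{eq:prefix}
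\end{align}
For \eqref{eq:order}, note that no value $D(t)$ ever increases. In Step~3, a job passes only over slots whose labels are at most its own. In Step~4, a relabeled job has $[r_j,\alpha(j)]\subseteq R$, and afterwards no label in $R$ exceeds its own. For \eqref{eq:prefix}, put $p=\lambda(e)$. An old label $e_j\in(e-p,e]$ has $\lambda(e_j)\le p$. So every relabeled job has
\begin{equation}\label{eq:near}
e-p<d_j<e+p,
\end{equation}
and its new label $e-p$ is a multiple of $2p$.

We use two consequences repeatedly. For fixed $e$, the $e$-runs only grow and merge, so $e$-runs from different moments are nested or disjoint. Moreover, a job with label at most $e$ is always assigned to the $e$-run that contains its release time.

\begin{lemma}\label{lem:error}
Suppose that all compressions so far were safe. Let $(R,e)$ with $R=[a,b]$ be a current block, let $\sigma>0$, and let $h$ be the number of integers $p=2^i$ with $\sigma<p\le e-a$. Then at most $h\eta|R|$ jobs in $R$ have $d_j\ge e+2\sigma$.
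\end{lemma}
\begin{proof}
Charge such a job $j$ to the compression that first made its label at most $e$. Let $(R',e')$ with $R'=[a',b']$ be the compressed block, and let $p=\lambda(e')$. Then $e'-p\le e<e'$. By \eqref{eq:near} we have $d_j<e+2p$, and so $p>\sigma$. Since that compression, $D\le e$ holds on $R'$. As $r_j\in R\cap R'$, it follows that $R'\subseteq R$. Safety gives $p<e'-p-b'\le e-a$. Hence there are at most $h$ choices of $p$.

Fix $p$. This determines $e'$, the only multiple of $p$ in $(e,e+p]$. The charged runs for this $p$ are therefore nested or disjoint. Take a maximal one, $R'=[a',b']$, and consider the last compression of $(R',e')$. Every job $j$ charged to $R'$ or to an $e'$-run inside it is assigned to $R'$ at that moment. It has $|d_j-e'|<p$, and safety gives $w_j>d_j-b'>e'-p-b'>\eta|R'|$. All these jobs are thus witnesses of a sparse block, and there are fewer than $\eta|R'|$ of them. Summing over the disjoint maximal runs gives at most $\eta|R|$ jobs for each $p$.
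\end{proof}

\begin{lemma}\label{lem:feasible}
All compressions are safe, and $\alpha(j)\le e_j\le d_j$ always holds. Moreover, let $([a,b],e)$ be a block, and let $L=e-a+1$. Every owner $i$ and every job $j$ in the block satisfy
\begin{equation}\label{eq:block}
w_i\ge e-b+1\ge\eps L/9,\qquad \lambda(e)>\eps w_i/2,\qquad w_j\le3L.
\end{equation}
\end{lemma}
\begin{proof}
We use induction over the insertions and compressions. Suppose that all compressions so far were safe, and consider a current block $([a,b],e)$. Put $\ell=b-a+1$ and $y=\lfloor\eps\ell/4\rfloor$. Call a job in the block \emph{late} if $d_j\ge b+y$.

The other jobs in the block have windows inside $[a,b+y-1]$. By \eqref{eq:slack}, there are at most $\ell-1$ of them if $y=0$, and at most $(1-\eps)\ell+y$ if $y\ge1$. In both cases, more than $\eps\ell/4=(2H+6)\eta\ell$ jobs are late. Each late job has $w_j\ge y+1>\eta\ell$.

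Assume that $e-b+1<\eps\ell/8$. Then $e-a<2\ell$, and every late job has $d_j>e+\eps\ell/8$. Lemma~\ref{lem:error} with $\sigma=\eps\ell/16$ bounds the number of late jobs by $(H+5)\eta\ell$, a contradiction. Hence $e-b+1\ge\eps\ell/8>0$, and in particular $b\le e$. Every accepted job owns a block, so $\alpha(j)\le e_j$ for all $j$. Also, $L\le(e-b+1)+\ell\le9(e-b+1)/\eps$. An owner has $r_i\le b$ and $d_i\ge e$, which gives the first part of \eqref{eq:block}. The second part follows from \eqref{eq:trim} and \eqref{eq:prefix}.

The third part is clear if $e_j=d_j$. Otherwise, consider the last compression $(R',e')$ that relabeled $j$, and put $p'=\lambda(e')$. Safety gives $e_j-r_j>p'$, and \eqref{eq:near} gives $d_j<e_j+2p'$. Hence $w_j\le3(e_j-r_j)\le3L$.

It remains to show that compressing the block is safe if the block is sparse. Put $p=\lambda(e)$. By \eqref{eq:block}, $p>\eps^2L/18$. Lemma~\ref{lem:error} with $\sigma=p$ therefore shows that at most $(2H+5)\eta\ell$ jobs in the block have $d_j\ge e+2p$. If $e-2p\le b+y$, all other late jobs are witnesses, and there are more than $\eta\ell$ of them. A sparse block thus has $e-2p\ge b+y+1>b+\eta\ell$, which is \eqref{eq:safe}.
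\end{proof}

Each compression lowers a label, and labels remain positive integers. So Step~4 terminates, and C-EDF is a valid algorithm for ICBMT.

\subsection{Reassignments by C-EDF}

We charge the length of each block to its witnesses. The next lemma limits how often a job is charged. Its proof is the reason for rounding release times to \emph{odd} multiples.

\begin{lemma}\label{lem:labels}
Consider all blocks $(R,e)$ that occur during the execution.
\begin{enumerate}
\item[(a)] For every interval $I$, the blocks with $R\subseteq I$ that have an owner $i$ with $w_i\ge|I|/4$ use $O(H/\eps)$ distinct values $e$.
\item[(b)] For every job $j$, the blocks of which $j$ is a witness use $O(H)$ distinct values $e$.
\end{enumerate}
\end{lemma}
\begin{proof}
We start with two observations about an interval $I$. First, $I$ contains at most one number $x$ with $\lambda(x)>|I|$. By \eqref{eq:trim}, all jobs with $r_i\in I$ and $w_i\ge2|I|/\eps$ therefore have the same release time. Again by \eqref{eq:trim}, their window lengths lie in a single range $[W,4W]$ with $W\ge2|I|/\eps$.

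Second, consider the blocks with $R\subseteq I$ that have an owner with $w_i\in[W_1,W_2]$. Their values $e$ lie in one interval of length $|I|+W_2$, and they satisfy $\lambda(e)>\eps W_1/2$. Put
\[
Q=\frac{2(|I|+W_2)}{\eps W_1}.
\]
Then $e$ takes at most $Q+1$ values. For at most one of them does $\lambda(e)$ exceed $|I|+W_2$, so $\lambda(e)$ takes at most $\log_2Q+2$ values.

For (a), cover $[|I|/4,\,2|I|/\eps]$ by $H+3$ ranges $[W_1,2W_1]$, and add the range $[W,4W]$. Each range has $Q=O(1/\eps)$.

For (b), let $I$ consist of the slots within distance $w_j/\eta$ of $r_j$. Every block witnessed by $j$ has $R\subseteq I$, and by \eqref{eq:block} its owners have $w_i\ge\eps w_j/27$. The two ranges $[\eps w_j/27,\,2|I|/\eps]$ and $[W,4W]$ both have $\log_2Q=O(H)$. So $p=\lambda(e)$ takes $O(H)$ values. For each $p$, at most three odd multiples of $p$ lie within distance $2p$ of $d_j$.
\end{proof}

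Record all blocks that exist whenever Step~4 has finished. For each $e$, keep the recorded blocks $(R,e)$ whose runs are maximal under inclusion, and let $\F$ be the resulting family. Members of $\F$ with the same $e$ have disjoint runs. Let $m$ be the final number of accepted jobs.

\begin{lemma}\label{lem:packing}
There is an integer $C=O(H^2/\eps)$, independent of $K$ and of the instance, such that
\[
\sum_{(R,e)\in\F}|R|\le Cm\qquad\text{and}\qquad
\sum_{(R,e)\in\F,\ R\subseteq I}|R|\le C|I|\quad\text{for every interval }I.
\]
Moreover, C-EDF makes at most $Cm$ reassignments.
\end{lemma}
\begin{proof}
Each member of $\F$ had at least $\eta|R|$ witnesses when it was recorded. A witness has its release time in $R$, so a job witnesses at most one member for each $e$. By Lemma~\ref{lem:labels}(b), it witnesses $O(H)$ members in total. Hence the first sum is $O(Hm/\eta)=O(H^2m/\eps)$.

In the second sum, the members covered by Lemma~\ref{lem:labels}(a) contribute at most $|I|$ for each of $O(H/\eps)$ values $e$. Every other member has an owner with $w_i<|I|/4$, and hence $L\le2|I|$. By \eqref{eq:block}, its witnesses have $r_j\in I$ and $w_j\le6|I|$. There are at most $7|I|$ such jobs by \eqref{eq:slack}. These members therefore contribute $O(H|I|/\eta)$.

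Finally, suppose that Step~3 moves a job with label $e$ out of slot $t$. Then $t$ lies in a recorded block with value $e$, so $t\in R$ for some $(R,e)\in\F$. From then on $D(t)<e$, so the pair $(t,e)$ never occurs again. The first sum thus bounds the number of reassignments.
\end{proof}

\subsection{Matching size under the limit $K$}\label{sec:limit}

Enlarge $C$, if necessary, so that it also bounds the number of values in Lemma~\ref{lem:labels}(a). We set
\[
K=(14H+1)\,C=O(H^3/\eps).
\]

\begin{lemma}\label{lem:limit}
At most $\eps m$ jobs are rejected in Step~3.
\end{lemma}
\begin{proof}
For $R=[a,b]$ let $R^+=[a,b+2|R|]$. Let $f(t)$ be the number of members $(R,e)\in\F$ with $t\in R^+$, and let $U=\{t: f(t)\ge14HC\}$.

We first show that the window of a job $j$ rejected in Step~3 lies in $U$. The values $D(t_1)<\dots<D(t_q)$ exceed $d_j$, and the $D(t_i)$-run containing $t_i$ also contains $r_j$. So more than $K$ members of $\F$, with distinct values $e>d_j$, contain $r_j$. Those with $|R|<w_j/2$ lie in the interval $I$ of slots at distance less than $w_j/2$ from $r_j$, and $|I|\le2w_j$. Their owners have $w_i\ge e-b+1\ge w_j/2\ge|I|/4$. By Lemma~\ref{lem:labels}(a), there are at most $C$ such members. Each of the remaining ones, at least $14HC$ in number, has $[r_j,d_j]\subseteq R^+$.

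Applying \eqref{eq:slack} to the maximal intervals of $U$ shows that at most $|U|$ jobs are rejected in Step~3. To bound $|U|$, order $\F$ by non-increasing run length. Given a member with run $R$, the later members whose runs $R'$ satisfy $R'^+\cap R^+\ne\emptyset$ lie in one interval of length at most $7|R|$. By Lemma~\ref{lem:packing}, their total length is at most $7C|R|$. We sum over all sequences of $H$ members that respect the order, and apply this bound $H-1$ times:
\[
\sum_t\binom{f(t)}{H}=\sum_{R_1,\dots,R_H}|R_1^+\cap\dots\cap R_H^+|
\le3\,(7C)^{H-1}\sum_{(R,e)\in\F}|R|\le(7C)^Hm.
\]
Each $t\in U$ contributes at least $(f(t)/H)^H\ge(14C)^H$ to the left side. Hence $|U|\le2^{-H}m=\eps m$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,\frac12]$, there is a deterministic $(1-\eps)$-competitive algorithm for ICBMT that makes $O(\eps^{-1}\log^3\frac1\eps)$ reassignments at each arrival and $O(n\eps^{-1}\log^2\frac1\eps)$ reassignments in total.
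\end{theorem}
\begin{proof}
Run C-EDF with a parameter $\eps'=2^{-H}\in(\eps/18,\eps/9]$. The assignment is feasible by Lemma~\ref{lem:feasible}. Lemmas~\ref{lem:admit} and~\ref{lem:limit} give $(1+\eps')m\ge(1-8\eps')\OPT$, and so $m\ge(1-9\eps')\OPT$. There are at most $K$ reassignments per arrival, and at most $Cm$ in total by Lemma~\ref{lem:packing}.
\end{proof}

\section{A lower bound on the number of reassignments}\label{sec:lower}

An algorithm does not know how much time will pass before the next arrival. We show that it must therefore keep its schedule nearly sorted by deadlines, even if all jobs turn out to arrive at time $0$. As in the analysis of EDF in~\cite{AAB}, the deadlines decrease with each arrival.

\begin{theorem}\label{thm:lower}
Let $0\le\eps\le\frac1{512}$, and let $n\ge8$ be even. There is an instance of ICBMT with $n$ jobs on which every $(1-\eps)$-competitive algorithm, deterministic or randomized, makes at least
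\[
\frac{n^2}{32\,(64\eps n+1)}
\]
reassignments in expectation.
\end{theorem}
\begin{proof}
Job $i\in\{1,\dots,n\}$ arrives at time $0$ with window $[1,2n+1-i]$. After $m$ arrivals, job $i\le m$ has rank $\rho_m(i)=m-i+1$ in the order of deadlines. Let $q_m(i)=\min\{\alpha(i),m+1\}$ at that moment, where $\alpha(i)=\infty$ for a rejected job.

For $1\le\tau\le m$, let $X_\tau$ be the number of jobs with $\rho_m(i)\le\tau<q_m(i)$. The jobs of rank at most $\tau$ have deadlines at most $d=2n-m+\tau$. Consider the instance in which the first $m$ jobs are followed by $2n-m$ jobs with arrival time $\tau$ and window $[\tau+1,d]$. Its optimum is $2n$: the jobs of rank at most $\tau$ take the slots $[1,\tau]$, the new jobs take $[\tau+1,d]$, and each remaining job takes its deadline. For the algorithm, the slots up to $\tau$ are fixed. It can serve at most $2n-m$ among the new jobs and the jobs counted by $X_\tau$, so it loses at least $X_\tau$ jobs. Therefore $\E X_\tau\le2\eps n$.

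We have $\sum_\tau X_\tau=\sum_i\max\{q_m(i)-\rho_m(i),0\}$. Since accepted jobs occupy distinct slots, also $\sum_iq_m(i)\ge\sum_i\rho_m(i)$. Together, these facts give
\begin{equation}\label{eq:sorted}
\E\sum_{i\le m}|q_m(i)-\rho_m(i)|\le4\eps n^2\qquad\text{for all }m\le n.
\end{equation}

Let $\Delta=\lfloor64\eps n\rfloor+1\le n/4$, and let $n/2\le m\le n-\Delta$. Suppose that a job $i\in[\Delta,m]$ is not reassigned during the next $\Delta$ arrivals. If $\alpha(i)\le m+1$, then $q_m(i)=q_{m+\Delta}(i)$, while the rank of $i$ grows by $\Delta$. Otherwise $q_m(i)-\rho_m(i)=i\ge\Delta$. In both cases, $i$ contributes at least $\Delta$ to the sums \eqref{eq:sorted} for $m$ and $m+\Delta$ together. The expected number of such jobs is thus at most $8\eps n^2/\Delta\le n/8$.

There are at least $n/4$ jobs in $[\Delta,m]$, so these $\Delta$ arrivals cause at least $n/8$ reassignments in expectation. The last $n/2$ arrivals contain at least $n/(4\Delta)$ disjoint phases of length $\Delta$, which proves the bound.
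\end{proof}

For $\eps=0$, the theorem shows that every exact algorithm needs $\Omega(n^2)$ reassignments. Letting $n$ tend to infinity, and choosing $\eps=\Theta(\log^3k/k)$ in Theorem~\ref{thm:main}, we obtain the following trade-off.

\begin{corollary}
For $k\ge2$, some deterministic algorithm for ICBMT with at most $k$ reassignments per arrival is $(1-O(\log^3k/k))$-competitive. No randomized algorithm that makes at most $kn$ expected reassignments on all instances with $n$ jobs, for all $n$, has a ratio above $1-\frac1{2048k}$.
\end{corollary}

\section{Dropping the interval constraint}\label{sec:bmt}

For arbitrary feasible sets, ratios close to $1$ are impossible even with randomization. To see this, randomize the three-job instance of~\cite{AAB}. Jobs with sets $\{1,2\}$ and $\{1,3\}$ arrive at time $0$, and a job with set $\{2\}$ or $\{3\}$, chosen uniformly, arrives at time $1$. A job is lost with probability at least $\frac12$, so no ratio exceeds $\frac56$. We show that randomization nevertheless beats $\frac23$.

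\begin{theorem}\label{thm:bmt}
For every $\eps>0$, there is a randomized $(\frac{12}{17}-\eps)$-competitive algorithm for BMT with unrestricted reassignments.
\end{theorem}

The algorithm consists of layers. Each layer simulates the previous one and changes a small random part of its decisions.

\subsection{Following a rule}

We divide time into steps. At step $t$, the jobs with $a_j<t$ are known and slot $t$ becomes fixed. A \emph{rule} is a possibly randomized online procedure that \emph{suggests}, at each step $t$, at most one job $j$ with $t\in S_j$. It makes no commitments and may suggest a job repeatedly. Its \emph{value} is the number of distinct jobs that it suggests.

We turn a rule $B$ into an algorithm $\Follow(B)$. An accepted job is \emph{pending} until it is \emph{served} in a slot that becomes fixed. A \emph{plan} is a matching of all pending jobs to feasible slots that are not yet fixed. The algorithm accepts an arriving job if a plan including it exists. At step $t$, it serves the suggested job if some plan assigns that job to $t$. Otherwise it serves the job of smallest index that some plan assigns to $t$. If there is none, $t$ stays \emph{empty}. A plan exists at all times.

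This is an algorithm for BMT. After each arrival, it publishes the assignment obtained by simulating the remaining steps without further arrivals, with all random choices drawn in advance. The slots that become fixed before the next arrival then agree with the simulation.

A slot is \emph{tight} if, at some moment before it is fixed, every plan uses it. This property persists until the slot is fixed. Indeed, a plan after an arrival restricts to a plan before it, and a plan after a step extends to a plan before that step. So it is known at step $t$ whether $t$ is tight. Let $T$ be the set of tight slots, and let $A$ be the set of the other slots in which a job is served.

\begin{lemma}\label{lem:follow}
Every execution of $\Follow(B)$ has the following properties.
\begin{enumerate}
\item[(a)] No tight slot stays empty, and all feasible slots of a rejected job are tight.
\item[(b)] If $j$ is served in a tight slot, then all later slots of $S_j$ are tight.
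\item[(c)] If $t\in S_j$ stays empty, then $j$ is served before $t$, in a slot of $A$.
\item[(d)] The number of accepted jobs is at least the value of $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first claim is immediate. If some plan avoids a feasible slot of an arriving job, then the job is accepted.

(b) Let $j$ be served in $t$, and suppose that a plan right after step $t$ avoids a later slot $s\in S_j$. Adding the pair $(j,s)$ gives a plan right before step $t$ that avoids $t$. So $t$ is not tight.

For the other claims, let $t\in S_j$ not be tight. By (a), $j$ is accepted. If $j$ is served before $t$, then by (b) its slot is in $A$. Otherwise $j$ is pending at step $t$. We can then move $j$ to $t$ in a plan that avoids $t$, so some plan assigns $j$ to $t$. In this case $t$ does not stay empty, which proves (c), and $j$ is served in $t$ if it is suggested there. Every job suggested outside $T$ is thus served in $A$. Hence the value of $B$ is at most $|T|+|A|$, which proves (d).
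\end{proof}

\subsection{Improving a rule}

Let $0<\delta\le\frac15$. From a rule $B$ we construct a rule $B'$ that simulates $\Follow(B)$ and uses fresh randomness. The terms accepted, rejected, pending, served and empty, and the sets $T$ and $A$, refer to this simulation. Let $c_t$ be the job served in slot $t$. For $t\in A$, let $N_t$ be the set of jobs $j\ne c_t$ that are pending at step $t$ and have $t\in S_j$.

The aim is to use a slot $t\in A$ for a job of $N_t$. This frees a later slot, which may eventually help a rejected job, while $c_t$ tries to use an empty slot.

\paragraph{Levels.} Every accepted job $j$ has a level $x_j\in[0,1]$, initially $0$. At step $t\in A$, an amount $y_t=1+x_{c_t}$ is poured continuously into the jobs of lowest level in $N_t$. This stops when the amount is used up or all jobs of $N_t$ have level $1$. Let $x_{tj}$ be the amount that $j$ receives. The level of a job does not change from the step at which it is served onwards.

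\paragraph{Tokens.} At step $t\in A$, an independent Poisson number of tokens with mean $\delta$ is created. If this number is positive, $c_t$ is \emph{released}. The new tokens and all tokens held by $c_t$ are then passed on independently. Each goes to $j\in N_t$ with probability $x_{tj}/y_t$ and disappears with the remaining probability. A job that has received a token is \emph{marked}.

\paragraph{Suggestions.} The rule $B'$ acts at step $t$ as follows.
\begin{itemize}
\item If $t\in A$, it suggests a job that receives a token at this step. If there is none, it suggests $c_t$.
\item If $t\in T$ and $c_t$ is unmarked, it suggests $c_t$. If $t\in T$ and $c_t$ is marked, it suggests the rejected job $j$ of smallest index that has $t\in S_j$ and was not suggested before, if there is one.
\item If $t$ is empty, it considers the released jobs $j$ with $t\in S_j$ that have not yet been suggested at an empty slot. It suggests the one released first, if there is one.
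\end{itemize}

For the analysis, fix an execution of $\Follow(B)$, and let $x_j$ denote the final levels. Put $m=|T|+|A|$ and $W=\OPT-m$. Augmenting the matching of this execution gives a maximum matching $M$ that covers all accepted jobs and all slots of $T\cup A$. It also covers $W$ rejected jobs and $W$ empty slots. Write $M(j)$ for the slot of $j$ in $M$, and let
\[
J=\{c_{M(z)} : z\text{ is a rejected job covered by }M\}.
\]
By Lemma~\ref{lem:follow}(a), $J$ consists of $W$ jobs served in tight slots.

\begin{lemma}\label{lem:levels}
$\sum_{j\in J}x_j\ge2W-|T|-m/4$.
\end{lemma}
\begin{proof}
Let $G=\{j\in J: M(j)\in A\}$. By Lemma~\ref{lem:follow}(c), no job of $J$ is matched by $M$ to an empty slot. At most $|T|-W$ of them are matched to tight slots, since $W$ tight slots are matched to rejected jobs. Hence $|G|\ge2W-|T|$.

Consider the potential $\frac14\sum_j(1-x_j)^2$, summed over all $m$ accepted jobs and evaluated at the current levels. It starts at $m/4$ and never increases. Let $j\in G$ and $t=M(j)$, and put $u_j=1-x_j$ and $v_j=1-x_{c_t}$. By Lemma~\ref{lem:follow}(b), $j$ is served after $t$, so $j\in N_t$. If $x_j<1$, the whole amount $y_t=2-v_j$ is poured at levels at most $x_j$. Step $t$ then lowers the potential by at least $(2-v_j)u_j/2$. This bound holds trivially if $x_j=1$. The jobs $j$ and $c_{M(j)}$ for $j\in G$ are all distinct. Adding their final contributions to these decreases gives
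\[
\frac m4\ge\sum_{j\in G}\Big(\frac{(2-v_j)u_j}{2}+\frac{u_j^2}{4}+\frac{v_j^2}{4}\Big)
=\sum_{j\in G}\Big(u_j+\frac{(u_j-v_j)^2}{4}\Big)\ge|G|-\sum_{j\in G}x_j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gain}
Given the execution of $\Follow(B)$, the expected value of $B'$ is at least
\[
m+\delta\Big(3\,\OPT-\frac{17}{4}m\Big)-5\delta^2m.
\]
\end{lemma}
\begin{proof}
Tokens move independently. By Poisson splitting, the numbers of tokens that follow the different complete routes are independent Poisson variables. By induction over the steps, job $j$ receives a Poisson number of tokens with mean $\delta x_j$, and step $t\in A$ handles a Poisson number $Z_t$ with mean $\delta y_t\le2\delta$. A route ends when it reaches a job served in $T$, so these jobs are marked independently of each other. The jobs served in $A$ are released independently of each other, each with probability at most $\delta$.

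\emph{Marked jobs.} At step $t\in A$, at most $\binom{Z_t}{2}$ jobs receive a token without being suggested, and $\E\binom{Z_t}{2}\le2\delta^2$. In expectation, at most $2\delta^2m$ marked jobs are never suggested.

\emph{Unmarked accepted jobs.} Such a job is suggested in its own slot unless it is released. By Lemma~\ref{lem:follow}(c), the $W$ jobs that $M$ matches to empty slots are served in $A$. Of the other jobs served in $A$, at most $\delta(|A|-W)$ are released in expectation.

Now let $M(j)$ be empty. If $j$ is released and never suggested, then the job suggested at $M(j)$ is one that is served before $j$. Empty slots give priority to earlier releases. The latter event therefore depends only on the releases of jobs served before $j$, and is independent of the release of $j$. Summed over $j$, its probabilities are at most the expected number of released jobs, which is at most $\delta m$. In expectation, at most $\delta(|A|-W)+\delta^2m$ unmarked accepted jobs are thus never suggested.

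\emph{Rejected jobs.} Let $j=c_{M(z)}\in J$. The probability that $j$ is marked is $1-e^{-\delta x_j}\in[\delta x_j-\delta^2/2,\,\delta]$. If $j$ is marked, a new rejected job is suggested at $M(z)$, unless $z$ was suggested earlier. The latter event depends only on the marks of jobs served in earlier tight slots, so it is independent of the mark of $j$. Summed over $z$, its probabilities are at most the expected number of marked jobs, which is at most $\delta m$. Since $|J|\le m$, at least $\delta\sum_{j\in J}x_j-\frac32\delta^2m$ rejected jobs are suggested in expectation.

The expected value of $B'$ is therefore at least
\[
m+\delta\Big(\sum_{j\in J}x_j-|A|+W\Big)-5\delta^2m.
\]
By Lemma~\ref{lem:levels}, the term in parentheses is at least $3W-\frac54m=3\,\OPT-\frac{17}{4}m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bmt}]
Let $\delta=\min\{\eps/2,\,1/5\}$. Let $B_0$ be the rule that suggests nothing, and let $B_{i+1}=B_i'$. Fix an instance, and let $\mu_i$ be the expected number of jobs accepted by $\Follow(B_i)$. Lemma~\ref{lem:follow}(d), Lemma~\ref{lem:gain} and $m\le\OPT$ give
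\[
\mu_{i+1}\ge\Big(1-\frac{17\delta}{4}\Big)\mu_i+(3\delta-5\delta^2)\,\OPT.
\]
Since $\mu_0\ge0$, induction yields
\[
\mu_i\ge\frac{12-20\delta}{17}\Big(1-\Big(1-\frac{17\delta}{4}\Big)^{i}\Big)\OPT.
\]
For $i=\lceil\delta^{-1}\ln(1/\delta)\rceil$, the power is at most $\delta$, and so $\mu_i\ge(\frac{12}{17}-2\delta)\OPT$. Hence $\Follow(B_i)$ has the claimed ratio.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AAB} A.~Abels, M.~Anapolska and C.~B\"using. Interval-constrained bipartite matching over time. arXiv:2402.18469.
\bibitem{Bender} M.~A. Bender, M.~Farach-Colton, S.~P. Fekete, J.~T. Fineman and S.~Gilbert. Reallocation problems in scheduling. In \emph{SPAA}, 2013. arXiv:1305.6555.
\bibitem{BHR} A.~Bernstein, J.~Holm and E.~Rotenberg. Online bipartite matching with amortized $O(\log^2n)$ replacements. \emph{J. ACM} 66, 2019.
\bibitem{FTWW} Y.~Feng, Z.~G. Tang, K.~Wang and X.~Wu. Online matching in convex bipartite graphs. arXiv:2609.05057, 2026.
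\bibitem{JN} F.~John and L.~Nirenberg. On functions of bounded mean oscillation. \emph{Comm. Pure Appl. Math.} 14, 1961.
\bibitem{KP} B.~Kalyanasundaram and K.~Pruhs. An optimal deterministic algorithm for online $b$-matching. \emph{Theoret. Comput. Sci.} 233, 2000.
\bibitem{KVV} R.~M. Karp, U.~V. Vazirani and V.~V. Vazirani. An optimal algorithm for on-line bipartite matching. In \emph{STOC}, 1990.
\bibitem{KMM} C.~Konrad, F.~Magniez and C.~Mathieu. Maximum matching in semi-streaming with few passes. In \emph{APPROX}, 2012. arXiv:1112.0184.
\bibitem{Lim} W.~Q. Lim, S.~Gilbert and W.~Z. Lim. Dynamic reallocation problems in scheduling. arXiv:1507.01981, 2015.
\bibitem{Riedel} M.~Riedel. Online request server matching. \emph{Theoret. Comput. Sci.} 268, 2001.
\bibitem{Shin} Y.~Shin, K.~Kim, S.~Lee and H.-C. An. Online graph matching problems with a worst-case reassignment budget. arXiv:2003.05175, 2020.
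\bibitem{qdigest} N.~Shrivastava, C.~Buragohain, D.~Agrawal and S.~Suri. Medians and beyond: new aggregation techniques for sensor networks. In \emph{SenSys}, 2004. arXiv:cs/0408039.
\end{thebibliography}

\end{document}
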